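\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}

\title{\bf Short Proofs for Diversity-Seeking Jump Games in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a diversity-seeking jump game, agents of $k$ types sit on the nodes of a network and jump to empty nodes in order to increase the fraction of their neighbors whose type differs from their own. Narayanan, Sabbagh and Voudouris proved that such a game has an equilibrium whenever the network is a tree and all agents are strategic. We give a short proof of this theorem, for any number of types and any positive number of empty nodes. The agents are placed in one pass, after which only agents of utility zero have to be moved; this takes linear time. We also give a short proof of the same authors' theorem that the game is potential on spider graphs with a single empty node. Our potential function is explicit, and shows that in this setting the dynamics ends within $O(n\delta)$ moves, for $n$ agents and a center of degree $\delta$.
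\end{abstract}

\section{Introduction}
Schelling \cite{schelling1969,schelling1971} observed that a mild preference for similar neighbors can be enough to segregate a population. His model has since been turned into a family of strategic games on networks \cite{chauhan2018,echzell2019,elkind2019}. In a \emph{jump} game, each agent occupies a node, evaluates it according to the types of the agents nearby, and may relocate to any empty node. The basic questions are whether there is an \emph{equilibrium}, in which nobody wishes to relocate, and whether selfish moves must lead to one.

Narayanan, Sabbagh and Voudouris \cite{nsv} asked these questions for \emph{diversity-seeking} agents, who prefer neighbors of other types. Their central existence theorem says that every game on a tree has an equilibrium, provided that all agents are free to move. They also showed that selfish moves may cycle on a tree, but cannot do so on a spider graph with a single empty node. Both positive results were obtained through detailed case analyses.

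\subsection{Our Contribution}
We give shorter proofs of both results, under their original hypotheses. The proofs use only the definitions of the model.

For trees (Theorem~\ref{thm:tree}), we keep the outline of \cite{nsv}. A subtree is filled type by type, one parity of levels after the other, so that only one type, called red, can have neighbors of its own type. Red agents are then moved until they are all satisfied or have nowhere useful to go. The difficulty in \cite{nsv} comes from red agents with both red and non-red neighbors: they may want to leave, and their departure may isolate somebody else. To deal with them, that proof locates up to two \emph{mixed} agents, determines their relative position, rearranges their children by swaps, and schedules the moves in a particular order.

We show that all of these steps can be dropped if the levels are filled in a different order. In our order, the set of nodes holding non-red agents is closed under taking grandparents. It follows at once that, of any two adjacent red agents, one has utility $0$. It is then enough to move red agents of utility $0$, in any order, and this isolates no non-red agent.

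For spider graphs with a single empty node (Theorem~\ref{thm:spider}), the proof in \cite{nsv} uses a sum of edge weights that some improving moves increase. Four lemmas and two tables track this sum between successive times at which the center is empty, and a further argument excludes the cycles that remain. We observe that the sum never increases once the edges at the center are left out and the weights are made symmetric. One extra term breaks ties. The verification then concerns a single move, which avoids, leaves, or enters the center. It also bounds the number of moves.

\subsection{Related Work}
The closest work is \cite{nsv}, which is the source of the model, of both theorems, and of the outline described above. We are not aware of another proof of either theorem. Narayanan, Opatrny, Tummala and Voudouris \cite{notv} adapted the tree construction of \cite{nsv} to \emph{variety-seeking} agents, whose utility is the number of other types among their neighbors. Their second phase moves only red agents of utility $0$, as ours does. Their argument does not cover the present model: a variety-seeking agent loses nothing by having neighbors of its own type, so the difficulty described above does not arise there.

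Sums of edge weights serve as potential functions for similarity-seeking games in the work of Chauhan et al.~\cite{chauhan2018}, Echzell et al.~\cite{echzell2019}, and Elkind et al.~\cite{elkind2019}; the last of these papers also shows that similarity-seeking games on trees may have no equilibrium. The main term of our potential belongs to this family. Up to an affine transformation, it is the function of \cite[Definition~2]{nsv} with parameter $m=1/2$, restricted to the edges that avoid the center.

\section{The Model and Notation}
We use the model of \cite{nsv}. A \emph{diversity-seeking jump game} $(R,S,\calT,G,\lambda)$ has $n\geq 2$ agents, of which those in $R$ are \emph{strategic} and those in $S$ are \emph{stubborn}. The partition $\calT$ divides the agents into $k\geq 2$ \emph{types}. The \emph{topology} $G=(V,E)$ is an undirected graph with $|V|>n$. An \emph{assignment} places the agents on distinct nodes, with each stubborn agent $\calA$ on its prescribed node $\lambda(\calA)$. The other nodes are \emph{empty}.

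The \emph{neighbors} of an agent are the agents on adjacent nodes. In an assignment $C$, the \emph{utility} $u_\calA(C)$ of an agent $\calA$ is the fraction of its neighbors whose type differs from its own, and is $0$ if it has no neighbors.

\subsection{Equilibria and Improving Moves}
An \emph{improving move} is a jump of a strategic agent to an empty node that strictly increases the utility of that agent. An \emph{equilibrium} is an assignment with no improving move. As in \cite{nsv}, a game is called a \emph{potential game} if some non-negative function on assignments strictly decreases with every improving move; this is a generalized ordinal potential in the sense of Monderer and Shapley~\cite{monderer1996}. In such a game, every maximal sequence of improving moves ends in an equilibrium.

\section{Equilibria in Tree Topologies}
We begin with the existence theorem, which covers Theorems~4.2 and~4.3 of \cite{nsv} together. The assumption $S=\varnothing$ cannot be removed \cite[Section~4]{nsv}.

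\begin{theorem}\label{thm:tree}
For any $k\geq 2$, every diversity-seeking jump game in which $G$ is a tree and $S=\varnothing$ has an equilibrium, and one can be computed in $O(|V|)$ time.
\end{theorem}

\begin{proof}
Root $G$ at any node, and let $H$ consist of the first $n$ nodes of a breadth-first search. Thus $H$ is connected and contains the ancestors of its nodes. Call a node even or odd according to its depth. List the even nodes of $H$ by \emph{increasing} depth, followed by the odd nodes of $H$ by \emph{decreasing} depth, and place the agents along this list, one type after another. Call the type on the last even node \emph{red}.

Let $P$ be the set of nodes holding non-red agents, and let $N$ be the set of nodes of $V\setminus P$ that are adjacent to a node of $P$. The red agents fill an interval of the list, with only even nodes before it and only odd nodes after it. This gives three properties.
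\begin{itemize}
\item[(P1)] \emph{No non-red agent has a neighbor of its own type.} Its type lies entirely before or entirely after the red interval, and hence on nodes of one parity.

\item[(P2)] \emph{If a node of $P$ has a grandparent, then the grandparent is in $P$.} The grandparent is in $H$ and has the same parity and smaller depth, so it is listed on the same side of the red interval and further from it.

\item[(P3)] \emph{No two nodes of $N$ are adjacent.} Suppose that a node $v$ and its parent $p$ are both in $N$. Since $v$ is adjacent to $P$ and $p\notin P$, some child of $v$ is in $P$. Then $p\in P$ by (P2), a contradiction.
\end{itemize}

Now, as long as some red agent is outside $N$ and some node of $N$ is empty, move that agent to that node. No agent moves twice, so the process stops. We claim that it stops at an equilibrium.

Every non-red agent started with a neighbor, because $H$ is connected and $n\geq 2$. It has lost none, because a red agent outside $N$ is not adjacent to $P$. By (P1), its utility is $1$. As for the red agents, either they are all in $N$, or $N$ is full. If they are all in $N$, then each has a non-red neighbor and, by (P3), no red neighbor, so each has utility $1$. If $N$ is full, then no empty node is adjacent to a non-red agent, so any jump gives a red agent utility $0$. Hence there is no improving move.

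The search, the placement, the computation of $N$, and the moves take $O(|V|)$ time in total.
\end{proof}

\subsection{Convergence in Spider Topologies}
A \emph{spider graph} is a tree with exactly one node of degree at least $3$. We call this node the \emph{center} $c$, and write $\delta$ for its degree. In this subsection $G$ is a spider graph with a single empty node, that is, $|V|=n+1$. Stubborn agents are allowed.

Given an assignment $C$, let the \emph{sign} of an edge be $+1$ if it joins agents of the same type, $-1$ if it joins agents of different types, and $0$ if it has an empty endpoint. The \emph{balance} $b_T(v,C)$ of a type $T$ at a node $v$ is the number of agents of type $T$ adjacent to $v$, minus the number of agents of other types adjacent to $v$. If an agent of type $T$ occupies $v$, this is the sum of the signs of the edges at $v$. If that agent has a neighbor, then its utility is below, equal to, or above $1/2$ according as the balance is positive, zero, or negative.

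\begin{definition}
For an assignment $C$, let $F(C)$ be the sum of the signs of the edges that are \emph{not} incident to $c$, and let
\[
g(C)=
\begin{cases}
b_T(c,C) & \text{if an agent of type $T$ occupies $c$,}\\[2pt]
\max\bigl\{0,\ \max_{T\in\calT} b_T(c,C)\bigr\}-\frac12 & \text{if $c$ is empty.}
\end{cases}
\]
\end{definition}

We show that the pair $(F,g)$ decreases lexicographically. For a move from $C$ to $C'$, write $\Delta F=F(C')-F(C)$ and $\Delta g=g(C')-g(C)$.

\begin{lemma}\label{lem:move}
On a spider graph with a single empty node, every improving move has $\Delta F\leq 0$. Moreover, if $\Delta F=0$, then $\Delta g\leq -\frac12$.
\end{lemma}

\begin{proof}
Let an agent $\calA$ of type $T$ make an improving move from $s$ to $t$, and let $x=b_T(s,C)$ and $x'=b_T(t,C')$. The only empty node is $t$ before the move and $s$ after it. Away from the center, the possible utilities are $0$, $1/2$ and $1$. Since $u_\calA(C)<1$ and $u_\calA(C')>0$, we obtain two facts.
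\begin{itemize}
\item[(a)] If $s\neq c$, then $x\geq 0$. If also $x=0$, then either $u_\calA(C)=1/2$, or $\calA$ has no neighbors in $C$, in which case $s$ is a leaf adjacent to $t$.

\item[(b)] If $t\neq c$, then $x'\leq 0$. If also $x'=0$, then $s$ is not adjacent to $t$, and $x>0$. Indeed, $u_\calA(C')=1/2$, so both nodes adjacent to $t$ are occupied in $C'$, and neither is $s$. Hence $\calA$ has a neighbor in $C$, where its utility is below $1/2$.
\end{itemize}

\noindent
{\bf Case 1: The move avoids the center.}
By (a) and (b), the integers $x\geq 0\geq x'$ are not both zero. The same agent occupies $c$ in both assignments, so in both of them $F+g$ is the sum of the signs of all edges. Therefore
\[
\Delta F+\Delta g=x'-x\leq -1.
\]
The agent at $c$ can only gain or lose the single neighbor $\calA$, so $\Delta g\geq -1$. Both claims follow.

\medskip\noindent
{\bf Case 2: The move leaves the center.}
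Here $\Delta F=x'\leq 0$ by (b). If $x'=0$, then (b) shows that the agents adjacent to $c$ are unchanged and that $x>0$. So type $T$ has a strict majority among them, and every other type has negative balance at $c$. Thus $g(C')=x-\frac12=g(C)-\frac12$.

\medskip\noindent
{\bf Case 3: The move enters the center.}
Here $\Delta F=-x\leq 0$ by (a). If $x=0$, then (a) leaves two possibilities. Either $u_\calA(C')>u_\calA(C)=1/2$, and so $x'\leq -1$; or $s$ is adjacent to $c$, and so $x'=b_T(c,C)-1$. Either way,
\[
g(C')=x'\leq \max\{0,\,b_T(c,C)\}-1\leq g(C)-\tfrac12. \qedhere
\]
\end{proof}

Theorem~4.9 of \cite{nsv} now follows, along with a bound on the time to convergence.

\begin{theorem}\label{thm:spider}
For any $k\geq 2$, every diversity-seeking jump game in which $G$ is a spider graph and $|V|=n+1$ is a potential game. If the center has degree $\delta$, then every sequence of improving moves has length at most $4(2\delta+1)n$.
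\end{theorem}

\begin{proof}
Let
\[
\Psi(C)=(2\delta+1)\bigl(F(C)+n\bigr)+g(C).
\]
The tree has $n$ edges, so $|F|\leq n-\delta$. Since $|g|\leq\delta$, we have $0\leq\Psi\leq 2(2\delta+1)n$. Apply Lemma~\ref{lem:move} to an improving move. If $\Delta F=0$, then $\Psi$ decreases by at least $1/2$. Otherwise $\Delta F\leq -1$, as $F$ is an integer, and $\Psi$ decreases by at least $(2\delta+1)-2\delta=1$. So $\Psi$ decreases by at least $1/2$ with every improving move, which proves both claims.
\end{proof}

\section{Open Problems}
Two questions raised in \cite{nsv} are not answered by our arguments, and in each case it is easy to see which step fails. The first is whether games with only strategic agents have an equilibrium on every topology. The proof of Theorem~\ref{thm:tree} relies on the tree structure to obtain (P1) and (P3). In which other graph classes can the non-red agents be placed so that these two properties hold?

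The second is the conjecture that games on spider graphs are potential for any number of empty nodes. With several empty nodes, an agent without neighbors can jump to a node between a different-type agent at the center and an agent of its own type, and this increases $F$. For a single empty node, it would be interesting to know whether the $O(n\delta)$ bound of Theorem~\ref{thm:spider} can be improved to $O(n)$.

\end{document}
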